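\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Flow}{F^{\mathrm{low}}_{j_0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Complexity Bound for a Partially Derivative-Free
Proximal Method in the H\"older Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Amaral, Assun\c{c}\~ao and Souza:
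their partially derivative-free proximal method for composite multiobjective
optimization stops within $\mathcal{O}\big(\epsilon^{-(\beta+1)/\beta}\big)$
iterations, where $\beta$ is the smallest H\"older exponent of the gradients. We
analyze the method like a direct search with radius $\epsilon/\sigma$, where
$\sigma$ is the regularization parameter. A single modulus bounds both the
variation of the gradients and the error made in approximating them. By the mean
value theorem, a step can be rejected only if this modulus is large at the
current radius. No descent inequality is used, and the H\"older exponents enter
only through the modulus. We recover the iteration and evaluation bounds, with
constants no larger than the original ones, and the criticality guarantee for
the returned point.

\medskip
\noindent\textbf{Keywords:} Multiobjective optimization; Finite differences;
H\"older continuity; Worst-case complexity.
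\end{abstract}

\section{Introduction}\label{sec:intro}

In multiobjective optimization several criteria are minimized together. Since
they seldom share a minimizer, solutions are understood in the sense of Pareto
\cite{Miettinen}. Without convexity, the realistic goal is an approximately
Pareto critical point, and methods are compared by the work they need to reach
one.

Descent methods that avoid a fixed scalarization include the steepest descent
method of Fliege and Svaiter \cite{FS} and the proximal gradient method of
Tanabe et al.~\cite{TFY}. Complexity bounds under H\"older conditions were
obtained by Calder\'on et al.~\cite{CDM} and by Pinheiro and Grapiglia
\cite{PG}. When derivatives are not available, finite differences can take their
place. For one objective with a Lipschitz gradient, Grapiglia \cite{Grapiglia}
kept the order $\mathcal{O}(\epsilon^{-2})$ by tying the difference step to the
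regularization parameter.

We are concerned with the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x)=(F_1(x),\ldots,F_m(x)),\qquad
F_j=f_j+h_j,\quad j\in\J\coloneqq\{1,\ldots,m\}.
\end{equation}
The functions $f_j:\R^n\to\R$ are differentiable, and
$h_j=\widetilde h_j+\delta_{\Cset}$, with $\widetilde h_j:\R^n\to\R$ convex and
$\delta_{\Cset}$ the indicator function of a nonempty closed convex set $\Cset$.
Amaral, Assun\c{c}\~ao and Souza \cite{AAS} extended Grapiglia's method to
\eqref{eq:problem}. Their main result \cite[Theorems~4.2 and~4.3]{AAS} bounds
the numbers of iterations and evaluations by explicit quantities of order
$\epsilon^{-(\beta+1)/\beta}$. Under additional conditions on the parameters,
the returned point is $\epsilon$-Pareto critical \cite[Proposition~3.5]{AAS}.
Our purpose is to prove these results more simply, for the same algorithm and
under the same hypotheses.

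The proof in \cite{AAS} starts from the descent inequality
\begin{equation}\label{eq:descent}
f_j(x+s)\le f_j(x)+\langle\nabla f_j(x),s\rangle+\frac{L_j}{2}\|s\|^2
+\frac{M_j}{1+\beta_j}\|s\|^{1+\beta_j}.
\end{equation}
It absorbs the finite-difference error into the two powers of $\|s\|$
(Lemma~3.3 there), proposes a threshold for the regularization parameter and
verifies it by estimates with fractional powers (Theorem~3.4), and makes this
threshold uniform (Theorem~4.1). Recently, bounds of the same order have been
proved for other methods, which use exact gradients. The block methods of
\cite{AAKS,CMAS} take an inequality of the type \eqref{eq:descent} as a
hypothesis. The concise analysis of Miyazaki et al.~\cite{MIY} relies on
Nesterov's lemma \cite[Lemma~2]{Nesterov}, which turns the H\"older remainder
into a quadratic plus a constant, and on an acceptance test that tolerates this
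constant.

Our proof needs neither \eqref{eq:descent} nor Nesterov's lemma. It follows the
length $r=\epsilon/\sigma$, where $\sigma$ is the regularization parameter. The
method takes its differences within distance $r$ of the iterate, and it tests
only steps whose length is at least a fixed fraction of $r$. The approximation
error and the variation of the gradient along a tested step are therefore
controlled by one modulus $\omega$. The mean value theorem then shows that
\begin{center}
\emph{a step is rejected only if $\omega(r)$ exceeds a fixed multiple of
$\epsilon$.}
\end{center}
This is Lemma~\ref{lem:reject}. Its proof takes two displayed lines and involves
no H\"older exponent, and it does the work of both Lemma~3.3 and Theorem~3.4 of
\cite{AAS}. Since $\omega(r)=\mathcal{O}(r^\beta)$ and $r$ is halved only after a
rejection, $r$ stays above a multiple of $\epsilon^{1/\beta}$. Each accepted
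step lowers the objectives by a multiple of $\epsilon r$, and summing these
decreases, as in \cite{AAS}, gives the theorem.

The ingredients are classical. Applying the mean value theorem at a failed step
is the usual way to bound the step size in direct search \cite{KLT}, and our
count resembles those of Vicente \cite{Vicente} and of Kone\v{c}n\'y and
Richt\'arik \cite{KR}. The mean value theorem also replaces the descent
inequality in the asymptotic analysis of proximal gradient methods by Kanzow and
Mehlitz \cite{KM}. What we add is the observation that, with a suitable modulus,
this argument yields the whole quantitative theorem of \cite{AAS}.

Section~\ref{sec:prelim} fixes the notation and recalls three facts of convex
analysis. Section~\ref{sec:method} states the method and examines one pass
through it. The complexity bounds are proved in Section~\ref{sec:complexity},
and Section~\ref{sec:conclusions} contains final comments.

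\section{Notation and Auxiliary Results}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm, and
$B\succeq0$ when $B$ is symmetric and positive semidefinite. Inequalities
between vectors are componentwise. The unit simplex is
$\Delta\coloneqq\{\gamma\in\R^m:\gamma\ge0,\ \sum_j\gamma_j=1\}$, the convex
subdifferential is denoted by $\partial$, and $d(0,U)\coloneqq\inf_{u\in U}\|u\|$.

\begin{definition}[{\cite[Definition~2]{AAS}}]
A point $x\in\Cset$ is \emph{$\epsilon$-Pareto critical} for
\eqref{eq:problem} if, for some $\gamma\in\Delta$,
\[
d\Big(0,\sum_{j\in\J}\gamma_j\big(\nabla f_j(x)+\partial h_j(x)\big)\Big)
\le\epsilon .
\]
\end{definition}

Let $\psi:\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex,
and let $a,a_1,\ldots,a_m$ be finite convex functions on $\R^n$. We use the
following textbook facts. The complexity bounds require only the first.
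\begin{itemize}
\item[(F1)] For $x\in\R^n$ and $\sigma>0$, the function
$\psi+\frac{\sigma}{2}\|\cdot-x\|^2$ has a unique minimizer $\bar x$, and
$\sigma(x-\bar x)\in\partial\psi(\bar x)$ \cite[Theorems~6.3 and~6.39]{Beck}.
\item[(F2)] For every $y$, the set $\partial a(y)$ is nonempty and convex, and
$\partial(a+\psi)(y)=\partial a(y)+\partial\psi(y)$
\cite[Theorems~23.4 and~23.8]{Rockafellar}.
\item[(F3)] The set $\partial(\max_j a_j)(y)$ is the convex hull of the union of
the sets $\partial a_j(y)$ over the indices $j$ that attain the maximum at $y$
\cite[Theorem~3.50]{Beck}.
\end{itemize}

\section{The Method}\label{sec:method}

For $j\in\J$ and $\lambda\in[0,1]$, let $g_{f_j}(x,\lambda)\in\R^n$ be an
approximation of $\nabla f_j(x)$, for example a finite-difference gradient with
step $\lambda$. Given $x^k\in\Cset$, a step $\lambda_k$ and matrices
$B_j^k\succeq0$, put $\theta_k\coloneqq1+\max_{j}\operatorname{tr}(B_j^k)$ and
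\[
\Phi_{x^k}(y)\coloneqq\max_{j\in\J}\Big[\big\langle g_{f_j}(x^k,\lambda_k)
+\tfrac12B_j^k(y-x^k),\,y-x^k\big\rangle+h_j(y)-h_j(x^k)\Big].
\]

\begin{algorithm}[ht]
\caption{The partially derivative-free proximal method of \cite{AAS}}
\label{alg}
\smallskip
The input is $x^0\in\Cset$, $\alpha,\epsilon\in(0,1)$, $\sigma_0\ge1$ and
$B_j^0\succeq0$ for $j\in\J$. Start with $k=0$.
\begin{description}
\item[Step 1.] Pick $\lambda_k\in[0,\epsilon/(\sigma_k\sqrt n)]$ and form
$g_{f_j}(x^k,\lambda_k)$ for $j\in\J$.
\item[Step 2.] Let $\bar x^k$ minimize
$\Phi_{x^k}+\frac{\sigma_k}{2}\|\cdot-x^k\|^2$.
\item[Step 3.] If $\sigma_k\|\bar x^k-x^k\|<\epsilon/(3\theta_k)$, stop and
return $\bar x^k$.
\item[Step 4.] Test whether
\begin{equation}\label{eq:test}
F_j(\bar x^k)\le F_j(x^k)-\frac{\alpha}{2}\sigma_k\|\bar x^k-x^k\|^2
\quad\text{for all }j\in\J.
\end{equation}
If so, put $x^{k+1}=\bar x^k$ and $\sigma_{k+1}=\sigma_k$, pick matrices
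$B_j^{k+1}\succeq0$, and increase $k$ by one. If not, double $\sigma_k$. In
either case return to Step~1.
\end{description}
\end{algorithm}

We call one pass through the steps of Algorithm~\ref{alg} a \emph{trial}. A
trial is \emph{final} if it stops at Step~3. Otherwise it is \emph{accepted} or
\emph{rejected}, according to the outcome of \eqref{eq:test}. Within a trial we
drop the index $k$ and write $\Phi=\Phi_x$, $g_j=g_{f_j}(x,\lambda)$ and
$s=\bar x-x$. The \emph{radius} of the trial is
\[
r\coloneqq\epsilon/\sigma .
\]
A rejection halves the radius, and nothing else changes it. Steps~1 and~3 say
that
\begin{equation}\label{eq:radius}
\sqrt n\,\lambda\le r,\qquad\text{and the trial is final if and only if }\
3\theta\|s\|<r .
\end{equation}

If $x\in\Cset$, then $\Phi$ is convex and lower semicontinuous, with domain
$\Cset$ and $\Phi(x)=0$. By (F1), Step~2 has a unique solution
$\bar x\in\Cset$, so all iterates lie in $\Cset$, and
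\begin{equation}\label{eq:prox}
-\sigma s\in\partial\Phi(\bar x).
\end{equation}
The subgradient inequality gives $0=\Phi(x)\ge\Phi(\bar x)+\sigma\|s\|^2$. Since
$B_j\succeq0$, we obtain the standard estimate (compare \cite{TFY} and
\cite[Lemma~1]{AAKS})
\begin{equation}\label{eq:model}
\langle g_j,s\rangle+h_j(\bar x)-h_j(x)\le-\sigma\|s\|^2,\qquad j\in\J.
\end{equation}

The next two assumptions are taken from \cite{AAS}. There, the first one also
lists its consequence \eqref{eq:descent}, which we do not use.

\begin{assumption}\label{as:holder}
There are $L_j,M_j>0$ and $\beta_j\in(0,1]$ such that, for all $j\in\J$ and
$x,y\in\R^n$,
\begin{equation}\label{eq:holder}
\|\nabla f_j(y)-\nabla f_j(x)\|\le L_j\|y-x\|+M_j\|y-x\|^{\beta_j}.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:error}
With the same constants, for all $j\in\J$, $x\in\R^n$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:error}
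\|\nabla f_j(x)-g_{f_j}(x,\lambda)\|\le
\sqrt n\Big(\frac{L_j}{2}\lambda+\frac{M_j}{1+\beta_j}\lambda^{\beta_j}\Big).
\end{equation}
\end{assumption}

We set $\beta\coloneqq\min_j\beta_j$ and merge the two assumptions into one
modulus:
\[
\omega(t)\coloneqq\max_{j\in\J}\omega_j(t),\qquad
\omega_j(t)\coloneqq L_jt+\frac{2n^{(1-\beta_j)/2}M_j}{1+\beta_j}\,t^{\beta_j},
\qquad t\ge0 .
\]

\begin{lemma}\label{lem:modulus}
Suppose that Assumptions~\ref{as:holder} and~\ref{as:error} hold. Then
$\omega(t)$ is nondecreasing, $\omega(t)/t$ is nonincreasing for $t>0$, and, for
all $j\in\J$,
\begin{equation}\label{eq:modulus}
\|\nabla f_j(y)-g_{f_j}(x,\lambda)\|\le\omega(t)
\qquad\text{whenever}\quad 3\|y-x\|\le t\ \text{ and }\ \sqrt n\,\lambda\le t .
\end{equation}
\end{lemma}

\begin{proof}
Both monotonicity properties hold for each $\omega_j$ and pass to the maximum.
The right-hand side of \eqref{eq:error} equals
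$\frac12\omega_j(\sqrt n\,\lambda)$. That of \eqref{eq:holder} is at most
$\frac12\omega_j(3\|y-x\|)$, because $3^{\beta_j}\ge e^{\beta_j}\ge1+\beta_j$.
Adding the two bounds gives \eqref{eq:modulus}.
\end{proof}

The following lemma is the main step of the analysis.

\begin{lemma}\label{lem:reject}
Suppose that Assumptions~\ref{as:holder} and~\ref{as:error} hold. If a trial
with radius $r$ is rejected, then
\[
\Big(1-\frac{\alpha}{2}\Big)\epsilon<3\theta\,\omega(r).
\]
\end{lemma}

\begin{proof}
Let $j$ be an index for which \eqref{eq:test} fails. By the mean value theorem,
$f_j(\bar x)-f_j(x)=\langle\nabla f_j(y),s\rangle$ for some $y$ between $x$ and
$\bar x$. Put $t\coloneqq3\theta\|s\|$. Then $t\ge3\|y-x\|$, and
$t\ge r\ge\sqrt n\,\lambda$ by \eqref{eq:radius}; in particular $s\neq0$. Hence
\eqref{eq:model} and \eqref{eq:modulus} give
\[
-\frac{\alpha}{2}\sigma\|s\|^2<F_j(\bar x)-F_j(x)
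\le\langle\nabla f_j(y)-g_j,s\rangle-\sigma\|s\|^2
\le\omega(t)\|s\|-\sigma\|s\|^2 .
\]
Dividing by $\|s\|^2$ and using $t\ge r$, we get
\[
\Big(1-\frac{\alpha}{2}\Big)\sigma<3\theta\,\frac{\omega(t)}{t}
\le3\theta\,\frac{\omega(r)}{r}.
\]
Since $\sigma r=\epsilon$, this is the claim.
\end{proof}

We close the section with the final trial. The next result is not needed for the
counts of Theorem~\ref{thm:main}. Its condition~(ii) is a rearrangement of the
hypotheses of \cite[Proposition~3.5(b)]{AAS}, and the residual is split as it is
there, except that the multipliers are read off from \eqref{eq:prox}.

\begin{proposition}\label{prop:critical}
Suppose that Assumptions~\ref{as:holder} and~\ref{as:error} hold. The point
$\bar x$ returned by a final trial is $\epsilon$-Pareto critical if either of the
following conditions holds.
\begin{enumerate}
\item[\textup{(i)}] $\omega(r)\le2\epsilon/3$.
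\item[\textup{(ii)}] With $\tau\coloneqq\epsilon/(3\sigma\theta)$, for all
$j\in\J$,
\[
\max\{L_j\tau,\,M_j\tau^{\beta}\}\le\epsilon/6
\quad\text{and}\quad
\sqrt n\,\max\{L_j\lambda,\,M_j\lambda^{\beta}\}\le\epsilon/8 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\Phi$ is $\delta_{\Cset}$ plus a maximum of finite convex
functions. By \eqref{eq:prox}, (F2) and (F3), there are $\gamma\in\Delta$,
$v_j\in\partial\widetilde h_j(\bar x)$ and $z\in\partial\delta_{\Cset}(\bar x)$
with $-\sigma s=\sum_j\gamma_j(g_j+B_js+v_j)+z$. The vectors
$w_j\coloneqq v_j+z$ lie in $\partial h_j(\bar x)$, and
\[
\sum_{j\in\J}\gamma_j\big(\nabla f_j(\bar x)+w_j\big)
=\sum_{j\in\J}\gamma_j\big(\nabla f_j(\bar x)-g_j\big)
-\sum_{j\in\J}\gamma_j(B_j+\sigma I)s .
\]
Since $\|B_j+\sigma I\|\le\theta-1+\sigma\le\sigma\theta$ and $\|s\|<\tau$, the
last sum has norm less than $\epsilon/3$. It remains to see that
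$\|\nabla f_j(\bar x)-g_j\|\le2\epsilon/3$ for all $j$. Under~(i), this follows
from \eqref{eq:radius} and \eqref{eq:modulus} with $t=r$. Under~(ii), since
$\tau,\lambda\le1$ and $\beta\le\beta_j$, adding \eqref{eq:holder} and
\eqref{eq:error} gives the bound
$\epsilon/6+\epsilon/6+\epsilon/16+\epsilon/8<2\epsilon/3$.
\end{proof}

\section{Complexity Analysis}\label{sec:complexity}

In this section we count the trials. The two remaining assumptions of \cite{AAS}
are the following.

\begin{assumption}\label{as:trace}
For some $\overline B>0$, we have $\operatorname{tr}(B_j^k)\le\overline B$ for
all $k$ and $j\in\J$.
\end{assumption}

\begin{assumption}\label{as:lower}
For some $j_0\in\J$ and $\Flow\in\R$, we have $F_{j_0}\ge\Flow$ on $\Cset$.
\end{assumption}

Let $\Theta\coloneqq1+\overline B$, so that $\theta\le\Theta$ in every trial, and
define
\[
\kappa\coloneqq\frac{3\Theta}{1-\alpha/2},\qquad
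S\coloneqq\max_{j\in\J}\big(\kappa\,\omega_j(1)\big)^{1/\beta_j},\qquad
c_*\coloneqq2\max\big\{\sigma_0\,\epsilon^{(1-\beta)/\beta},\,S\big\}.
\]
Note that $c_*\le2\max\{\sigma_0,S\}$ for every $\epsilon\in(0,1)$. The number
$S$ is chosen so that
\begin{equation}\label{eq:small}
\kappa\,\omega(t)\le\epsilon\qquad\text{for}\quad
0\le t\le\min\{1,\,\epsilon^{1/\beta}/S\}.
\end{equation}
Indeed, for such $t$ we have
$\kappa\,\omega_j(t)\le\kappa\,\omega_j(1)\,t^{\beta_j}\le(St)^{\beta_j}
\le\epsilon^{\beta_j/\beta}\le\epsilon$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:holder}--\ref{as:lower} hold, and let
\[
\eta\coloneqq\frac{\alpha}{18c_*(1+\overline B)^2}\,
\epsilon^{\frac{\beta+1}{\beta}},\qquad
K\coloneqq\frac{F_{j_0}(x^0)-\Flow}{\eta},\qquad
R\coloneqq\log_2\frac{c_*\,\epsilon^{(\beta-1)/\beta}}{\sigma_0}.
\]
\begin{enumerate}
\item[\textup{(a)}] At most $R$ trials are rejected, and each accepted trial
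lowers every $F_j$ by at least $\eta$.
\item[\textup{(b)}] For every $\overline F\in\R^m$, the number of iterations $k$
with $F(x^k)>\overline F$ is at most
\[
1+\max\Big\{0,\,F_{j_0}(x^0)-\max\{\overline F_{j_0},\Flow\}\Big\}\,
\frac{18c_*(1+\overline B)^2}{\alpha}\,\epsilon^{-\frac{\beta+1}{\beta}} .
\]
\item[\textup{(c)}] Algorithm~\ref{alg} stops, after at most $K$ accepted trials.
If Step~1 uses forward, backward or central differences, the total number of
evaluations of the functions $f_j$ in Step~1 and $F_j$ in Step~4 is at most
$m(2n+1)(K+R+2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\rho\coloneqq\epsilon^{1/\beta}/c_*$, that is,
$2\rho=\min\{\epsilon/\sigma_0,\,\epsilon^{1/\beta}/S\}<1$. A rejected trial has
$\kappa\,\omega(r)>\epsilon$ by Lemma~\ref{lem:reject}, and hence $r>2\rho$ by
\eqref{eq:small}. The radius starts at $\epsilon/\sigma_0\ge\rho$ and is halved
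only at rejections. So it never falls below $\rho$, and there are at most
$\log_2\big(\epsilon/(\sigma_0\rho)\big)=R$ rejections. By \eqref{eq:test} and
\eqref{eq:radius}, an accepted trial lowers every $F_j$ by at least
\[
\frac{\alpha}{2}\,\frac{\epsilon}{r}\Big(\frac{r}{3\Theta}\Big)^2
\ge\frac{\alpha\,\epsilon\rho}{18\Theta^2}=\eta .
\]

(b) By (a), every iterate satisfies
$\Flow\le F_{j_0}(x^k)\le F_{j_0}(x^0)-k\eta$. If also $F(x^k)>\overline F$, then
$0\le k\eta\le F_{j_0}(x^0)-\max\{\overline F_{j_0},\Flow\}$, and counting such
integers $k$ gives the bound.

(c) The same inequalities give $k\le K$ for every iterate. Thus at most $K+R$
trials are accepted or rejected, and they are followed by a final one. Each trial
spends at most $2nm$ evaluations in Step~1 and $m$ in Step~4, and computing
$F(x^0)$ takes $m$ more.
\end{proof}

\begin{remark}\label{rem:constants}
Theorems~4.1--4.3 of \cite{AAS} state the decrease in~(a) and the bounds in~(b)
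and~(c) with $c=2\max\{\sigma_0,\max_j\overline\sigma_j\}$ in place of $c_*$.
Expanding the definition of $\overline\sigma_j=\overline\sigma_j(\overline B)$
given there, we find
\[
\overline\sigma_j^{\,\beta_j}
=\frac{1}{1-\alpha}\Big[3\Theta\,\omega_j(1)+L_j
+\frac{2M_j(3\Theta)^{1-\beta_j}}{1+\beta_j}\Big]>\kappa\,\omega_j(1).
\]
Hence $c_*\le c$, and Theorem~\ref{thm:main} implies all three theorems with
their original constants. Unlike $c$, the constant $c_*$ stays bounded as
$\alpha\to1$.
\end{remark}

We can now combine the count with the criticality of the output. Item~(a) below
is the result announced in the abstract of \cite{AAS}. Item~(b) replaces its
condition on the final trial by a choice of $\sigma_0$, which requires knowing
the constants of the problem.

\begin{corollary}\label{cor:critical}
Suppose that Assumptions~\ref{as:holder}--\ref{as:lower} hold. In each of the
following cases, Algorithm~\ref{alg} returns an $\epsilon$-Pareto critical point
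after $\mathcal{O}\big(\epsilon^{-(\beta+1)/\beta}\big)$ iterations.
\begin{enumerate}
\item[\textup{(a)}] The value $\sigma_0$ does not depend on $\epsilon$, and the
final trial satisfies condition \textup{(i)} or \textup{(ii)} of
Proposition~\ref{prop:critical}.
\item[\textup{(b)}] $\sigma_0=\max\{1,\,S\epsilon^{(\beta-1)/\beta}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $c_*\le2\max\{\sigma_0,S\}$ in case~(a) and $c_*\le2\max\{1,S\}$ in
case~(b), so the count follows from Theorem~\ref{thm:main}(c). In case~(b), every
radius is at most $\epsilon/\sigma_0=\min\{\epsilon,\epsilon^{1/\beta}/S\}$, so
$\omega(r)\le\epsilon/\kappa\le\epsilon/3$ by \eqref{eq:small}. Thus
Proposition~\ref{prop:critical} applies in both cases.
\end{proof}

The next example shows that criticality does require some condition on the
parameters.

\begin{example}
Let $m=n=1$, $h_1=0$ and $f_1(x)=|x|^{1+\beta}$ with $0<\beta<1$. Take
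$\lambda_0=\epsilon/\sigma_0$ and $x^0=-\lambda_0/2$. The forward difference at
$x^0$ vanishes, so the method returns $x^0$ at once. However,
$|f_1'(x^0)|=(1+\beta)\big(\epsilon/(2\sigma_0)\big)^{\beta}>\epsilon$ whenever
$\sigma_0\le\frac12\epsilon^{(\beta-1)/\beta}$. Hence the order of $\sigma_0$ in
Corollary~\ref{cor:critical}(b) cannot be lowered if every $\lambda_k$ allowed by
Step~1 is to be covered.
\end{example}

\begin{remark}\label{rem:general}
Lemma~\ref{lem:reject} uses only the three properties of $\omega$ listed in
Lemma~\ref{lem:modulus}. Let $\omega$ be any function with these properties, and
let $0<\rho\le\epsilon/\sigma_0$ satisfy $\kappa\,\omega(2\rho)\le\epsilon$. Under
Assumptions~\ref{as:trace} and~\ref{as:lower}, the proof of
Theorem~\ref{thm:main} then shows that the method stops after at most
\[
\frac{18\Theta^2\big(F_{j_0}(x^0)-\Flow\big)}{\alpha\,\epsilon\rho}
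\]
accepted trials. Suppose, for instance, that the gradients have a common concave
modulus of continuity $\mu$. By the mean value theorem, each forward, backward or
central difference quotient is within $\mu(\lambda)$ of the corresponding partial
derivative, so $\omega=(1+\sqrt n)\mu$ has the three properties. A suitable $\rho$
exists because $\mu(t)\to0$ as $t\to0$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We derived the complexity theorem of \cite{AAS} from two facts about the radius
$r=\epsilon/\sigma$. A rejected trial forces $\omega(r)$ to exceed a multiple of
$\epsilon$, and an accepted trial lowers every objective by a multiple of
$\epsilon r$. The first follows from the optimality condition of the proximal
step and the mean value theorem, and the second is read off from the algorithm.
The order $\epsilon^{-(\beta+1)/\beta}$ is that of $1/(\epsilon r)$ at the radius
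where $\omega(r)$ is comparable to $\epsilon$. The argument loses nothing in the
constants, and it applies to other moduli of continuity. It gives upper bounds
only, and we make no claim that the constants are optimal.

\end{document}
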